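\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}

\title{A global interior point method for quadratic minmax optimization with coupled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of stationary points of a convex-concave quadratic minmax problem whose inner constraints involve the outer variable. The interior point method of Cipolla, Stein, and Zemkoho is polynomial when there is no coupling, and otherwise converges from a neighborhood of a non-degenerate stationary point. Under a growth condition, we give a method that starts from any interior point, needs no non-degeneracy, and reaches accuracy $\eps$ in $\tilde O(\eps^{-r/(r+4)})$ expected iterations, where $r$ is the rank of the coupling. Each iteration consists of one Cholesky factorization. The result extends to all instances with bounded feasible sets. It also applies to indefinite quadratic programs with $r$ negative eigenvalues, where it improves Ye's bound $\tilde O(\eps^{-1})$ for every $r$. A deterministic variant needs $\tilde O(\eps^{-(r-1)/(r+1)})$ iterations. For $r\ge2$, we prove that the exponent $r/(r+4)$ is optimal among methods that use our two subroutines as black boxes.
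\end{abstract}

\section{Introduction.}
The subject of this paper is the problem
\begin{equation}\label{P}\tag{$P$}
\min_{x\in X}\ \max_{y\in Y(x)}\ f(x,y):=\tfrac12x^\top Q_{11}x+x^\top Q_{12}y-\tfrac12y^\top Q_{22}y+c_x^\top x+c_y^\top y,
\end{equation}
in which $Q_{11}$ and $Q_{22}$ are symmetric positive semi-definite and
\[
X:=\{x\in\R^n: A_Ox=b_O,\ x\ge0\},\qquad Y(x):=\{y\in\R^m: A_Ix+B_Iy=b_I,\ y\ge0\}.
\]
We write $\varphi(x)$ for the inner optimal value and set $N:=n+m$. Norms are Euclidean unless indicated otherwise, $e$ is the all-ones vector, and $\circ$ is the componentwise product. The linear part of the joint KKT system of \eqref{P} reads
\begin{subequations}\label{lin}
\begin{align}
Q_{11}x+Q_{12}y+c_x+A_I^\top\lambda_I+A_O^\top\lambda_O-s_O&=0,\label{lina}\\
A_Ox&=b_O,\label{linb}\\
-Q_{22}y+Q_{12}^\top x+c_y+B_I^\top\lambda_I+s_I&=0,\label{linc}\\
A_Ix+B_Iy&=b_I.\label{lind}
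\end{align}
\end{subequations}
Let $z:=(x,y)$, $\lambda:=(\lambda_O,\lambda_I)$, and $s:=(s_O,s_I)$.

\begin{definition}
A solution $(z,\lambda,s)$ of \eqref{lin} is \emph{stationary} if $z,s\ge0$ and $z\circ s=0$. It is \emph{$\eps$-central} if $z,s>0$ and $\|z\circ s-\eps e\|\le\eps/2$.
\end{definition}

This is the stationarity concept of Cipolla, Stein, and Zemkoho \cite{CSZ}. Their approximate solutions have $z^\top s/N\le\eps$ and residuals of order $\eps$ in \eqref{lin}. An $\eps$-central point has $z^\top s/N\le3\eps/2$ and no residual. Our bounds for computing one depend on the \emph{coupling rank}
\[
r:=\dim A_I(\ker A_O)\le\operatorname{rank}A_I .
\]

\subsection{Related work.}
Two convergence theorems are proved in \cite[Subsections 3.3 and 3.4]{CSZ}, both under the assumption that a non-degenerate stationary point exists. For $A_I=0$, an infeasible interior point method needs $O(N^2|\log\eps|)$ iterations. For $A_I\ne0$, it converges if started close to that point, and no iteration bound is given. The case $A_I=0$ is a monotone complementarity problem, for which $O(\sqrt N|\log\eps|)$ iterations are classical \cite{KMY}. The difficulty therefore lies in the coupled case. There, first order methods such as \cite{DWZ,THZ} have cheap iterations, but bounds of order $\eps^{-2}$ or larger.

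Dualizing the inner problem turns \eqref{P} into an indefinite quadratic program \cite[Subsection 2.1]{CSZ}. For approximate KKT points of such programs over polytopes, the best dependence on the accuracy that we know of is Ye's $\tilde O(\eps^{-1})$ \cite{Ye}; see also \cite{HLY}. Here $\tilde O$ hides logarithms of $1/\eps$ and factors independent of $\eps$. With $r$ negative eigenvalues, Vavasis \cite{V92} approximates the global minimum through a number of convex programs of order $\eps^{-r/2}$. Polylogarithmic bounds cannot be expected in general. Finding a KKT point over a box is CLS-complete \cite{FGHS}, even with two negative eigenvalues \cite[Theorem 6.1]{Land}. Such a program becomes an instance of \eqref{P} with $r\le2$ if its two concave directions are copied into inner variables. One-dimensional non-convexity is easier; see \cite{SC} for bilevel programs with one upper-level variable.

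A second line of work seeks a point with gradient norm at most $\eps$ of a smooth function of $r$ variables. Vavasis \cite{V93} starts gradient descent at the best point of a grid. Bubeck and Mikulincer \cite{BM} alternate descent and bisection and obtain the exponent $2(r-1)/(r+1)$, while Hollender and Zampetakis \cite{HZ} obtain $(r-1)/2$. None of these exponents is below $1$ when $r\ge3$. For local search on graphs, Aldous \cite{Ald} starts from the best of several random vertices.

\subsection{Main contributions.}
We answer two questions.
\begin{itemize}
\item[(Q1)] Can an interior point method for \eqref{P} converge globally, without non-degeneracy, in $o(1/\eps)$ iterations?
\item[(Q2)] Which exponent is the best possible for a method built from local descent and convex subproblems?
\end{itemize}
For (Q1), our main result, Theorem~\ref{main}, computes an $\eps$-central point in
\begin{equation}\label{bound}
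O\Big(E+E^{\frac4{r+4}}\big(\|A_I\|R^2/\eps\big)^{\frac r{r+4}}\Big),\qquad E:=\sqrt N\log(\Lambda/\eps),
\end{equation}
expected iterations. Here $R$ is the radius of a level set, $\Lambda$ depends on the data but not on $\eps$, and the hidden constant is absolute. The hypothesis is Assumption~\ref{ass}. For $A_I=0$ it follows from the hypothesis of \cite{CSZ}, and \eqref{bound} becomes the classical bound. Corollary~\ref{compact} covers all instances with bounded feasible sets. The exponents of $1/\eps$ compare as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $r=2$ & $r=3$ & $r=4$ & $r\ge3$\\\hline
Ye \cite{Ye} & $1$ & $1$ & $1$ & $1$\\
Vavasis \cite{V92} (global minimum) & $1$ & $3/2$ & $2$ & $r/2$\\
Smooth functions \cite{BM,HZ} (gradient norm) & $1/2$ & $1$ & $6/5$ & $2(r-1)/(r+1)$\\
Theorem~\ref{det} (deterministic) & $1/3$ & $1/2$ & $3/5$ & $(r-1)/(r+1)$\\
Theorem~\ref{main} (randomized) & $1/3$ & $3/7$ & $1/2$ & $r/(r+4)$
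\end{tabular}
\end{center}
Theorem~\ref{det} is polylogarithmic for $r=1$, but we claim no novelty for the tractability of $r\le1$.

Our algorithm differs from that of \cite{CSZ}. It combines a barrier step in the spirit of Ye, Vavasis's grid in the concave directions, and Aldous's sampling. Sampling leaves few grid points below the current level, but this alone does not bound the number of barrier steps. The additional idea is that a short descent makes the remaining level set visible on the grid. Its relevant component can then be searched completely, after which one more short descent must terminate.

For (Q2), Theorem~\ref{lower} shows that $r/(r+4)$ is optimal in the corresponding oracle model for every $r\ge2$.

\subsection{Organization of the paper.}
Section~\ref{sec:aux} reduces \eqref{P} to a quadratic program with $r$ concave directions. Section~\ref{sec:ipm} presents and analyzes the method. The lower bound is in Section~\ref{sec:low}, and Section~\ref{sec:con} concludes. Two routine proofs are in the appendices.

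\section{An auxiliary problem with few concave directions.}\label{sec:aux}
In this section, $B_I$ has full row rank.

\subsection{Elimination of the free variables.}
Let $\cW\subset\R^N$ be the affine set of all $w=(x,s_I)$ for which \eqref{linb}--\eqref{lind} can be solved for $(y,\lambda_I)$, and let $\cW_0$ be its direction space. Put $\mathcal Y_0:=\ker Q_{22}\cap\ker B_I$.

As a system in $(y,\lambda_I)$, the equations \eqref{linc}--\eqref{lind} have a symmetric matrix with kernel $\mathcal Y_0\times\{0\}$. Indeed, $Q_{22}y=B_I^\top\lambda_I$ and $B_Iy=0$ give $y^\top Q_{22}y=0$, hence $Q_{22}y=0$ and $\lambda_I=0$. It follows that
\begin{equation}\label{W}
\cW=\{(x,s_I):\ A_Ox=b_O,\ \ Q_{12}^\top x+c_y+s_I\perp\mathcal Y_0\}.
\end{equation}
For $w\in\cW$, let $(y(w),\lambda_I(w))$ be the solution with $y(w)\perp\mathcal Y_0$. It is affine in $w$. Substituting it into the objective of the auxiliary problem of \cite[Subsection 2.1]{CSZ} gives the quadratic function
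\[
\psi(w):=\tfrac12x^\top Q_{11}x+c_x^\top x+\tfrac12y(w)^\top Q_{22}y(w)+\lambda_I(w)^\top(A_Ix-b_I).
\]
We call $v\in\R^N$ a \emph{dual slack} at $w$ if $D\psi(w)[u]=v^\top u$ for all $u\in\cW_0$.

\begin{lemma}\label{red}
Let $w=(x,s_I)$ and $w^0=(x^0,s_I^0)$ belong to $\cW$.
\begin{itemize}
\item[(a)] If $y'$ satisfies \eqref{lind}, then $\psi(w)\ge f(x,y')+s_I^\top y'$. Equality holds if $y'$ also satisfies \eqref{linc} for some $\lambda_I$.
\item[(b)] The vector $v=(s_O,y)$ is a dual slack at $w$ if and only if \eqref{lin} holds with $\lambda_I=\lambda_I(w)$ and some $\lambda_O$.
\item[(c)] There is an affine map $T:\cW\to\R^r$ such that $\psi+\|T\|^2$ is convex and
\[
\|T(w)\|^2\le\|A_I\|\,\big\|\big(x-x^0,\ \lambda_I(w)-\lambda_I(w^0)\big)\big\|^2\quad\text{for all }w\in\cW.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $\bar y=y(w)$ and $\lambda_I=\lambda_I(w)$. Substituting $Q_{12}^\top x+c_y+s_I=Q_{22}\bar y-B_I^\top\lambda_I$ and $B_Iy'=b_I-A_Ix$ yields
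\[
\psi(w)-f(x,y')-s_I^\top y'=\tfrac12(\bar y-y')^\top Q_{22}(\bar y-y').
\]
If $y'$ satisfies \eqref{linc}, then $\bar y-y'\in\mathcal Y_0$. This proves (a).

For (b), let $u=(\Delta x,\Delta s)\in\cW_0$ induce the changes $\Delta y$ and $\Delta\lambda$. By \eqref{lind} and \eqref{linc},
\begin{align*}
D\psi(w)[u]&=(Q_{11}x+c_x+A_I^\top\lambda_I)^\top\Delta x+\bar y^\top(Q_{22}\Delta y-B_I^\top\Delta\lambda)\\
&=(Q_{11}x+Q_{12}\bar y+c_x+A_I^\top\lambda_I)^\top\Delta x+\bar y^\top\Delta s.
\end{align*}
This exhibits one dual slack. By \eqref{W}, the others arise by adding $(A_O^\top\lambda_O+Q_{12}y'',\,y'')$ with $y''\in\mathcal Y_0$. Since the solutions of \eqref{linc}--\eqref{lind} are the pairs $(\bar y+y'',\lambda_I)$, assertion (b) follows.

For (c), let $\Pi$ be the orthogonal projector onto $\ker A_O$. A singular value decomposition gives $A_I\Pi=UV^\top$, where $U$ and $V$ have $r$ columns and norm at most $\|A_I\|^{1/2}$. Set $a=U^\top(\lambda_I(w)-\lambda_I(w^0))$ and $a'=V^\top(x-x^0)$. Up to an affine function of $w$, the term $\lambda_I^\top A_Ix$ equals
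\[
a^\top a'=\tfrac14\|a+a'\|^2-\tfrac14\|a-a'\|^2.
\]
The other terms of $\psi$ are convex, so $T:=(a-a')/2$ has both properties.
\end{proof}

In (b) we have $w\circ v=z\circ s$. To obtain an $\eps$-central point, it therefore suffices to find $w\in\cW$ and a dual slack $v$ at $w$ such that
\begin{equation}\label{goal}
w,v>0,\qquad\|w\circ v-\eps e\|\le\eps/2.
\end{equation}

\subsection{On the boundedness of the level sets.}

\begin{assumption}\label{ass}
The matrix $B_I$ has full row rank, $\cW$ contains a point $w^0>0$, and there are $\gamma>0$ and $\Gamma\in\R$ with $\psi(w)\ge\gamma e^\top w-\Gamma$ for all nonnegative $w\in\cW$.
\end{assumption}

\begin{lemma}\label{suff}
Assumption~\ref{ass} holds if $B_I$ has full row rank and one of the following is true.
\begin{itemize}
\item[(a)] The set $X$ and all sets $Y(x)$, $x\in X$, are bounded and contain positive points.
\item[(b)] $A_I=0$, and \eqref{lin} has a solution with $z,s>0$.
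\end{itemize}
\end{lemma}
\begin{proof}
In case (a), fix a positive $x\in X$. As $Y(x)$ is bounded, Gordan's theorem provides $\nu$ with $B_I^\top\nu>0$. After scaling $\nu$, the vector $s_I:=B_I^\top\nu-Q_{12}^\top x-c_y$ is positive, and $(x,s_I)\in\cW$ by \eqref{W}.

Next, choose a positive inner feasible point for each vertex of $X$. By taking convex combinations, we find $\gamma>0$ such that every $Y(x)$ contains a point $y'\ge\gamma e$ from a fixed compact set. Lemma~\ref{red}(a) and the boundedness of $X$ give the growth condition. This step does not use the boundedness of $Y(x)$.

In case (b), $\psi$ is convex and has a positive dual slack $v$ at a positive point $w^0$. Hence $\psi(w)\ge\psi(w^0)+v^\top(w-w^0)$.
\end{proof}

For $A_I=0$, the non-degeneracy assumption of \cite{CSZ} implies the full row rank of $B_I$. It also implies (b), since it yields a local central path \cite[Subsection 3.1]{CSZ}.

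Under Assumption~\ref{ass}, fix any positive $w^0\in\cW$, and for $\eps\in(0,1]$ define
\[
\Phi(w):=\psi(w)-\eps\sum_{i=1}^N\log w_i,\qquad\cL:=\{w\in\cW:\ w>0,\ \Phi(w)\le\Phi(w^0)\}.
\]
Every $w\in\cL$ satisfies $\gamma e^\top w-\Gamma\le\psi(w^0)+N\log(1+e^\top w/\min_iw_i^0)$. Thus $\cL$ is bounded uniformly in $\eps$. We choose $\zeta,R>0$, independent of $\eps$, that bound $e^\top w$ and $\|(x-x^0,\lambda_I(w)-\lambda_I(w^0))\|$ on $\cL$. With $\rho^2:=\|A_I\|R^2$, we obtain
\begin{equation}\label{radii}
e^\top w\le\zeta\quad\text{and}\quad\|T(w)\|\le\rho\qquad\text{for all }w\in\cL.
\end{equation}
The method receives $w^0$, $\zeta$, and $\rho$ as input, much as the polynomial method of \cite{CSZ} receives a bound on a solution.

\section{An interior point method.}\label{sec:ipm}
The analysis uses only three facts: $\psi$ is quadratic on an affine set $\cW\subset\R^N$, the function $\psi+\|T\|^2$ is convex for an affine map $T:\cW\to\R^r$, and \eqref{radii} holds. We work in exact real arithmetic. An \emph{iteration} forms one symmetric matrix of order at most $N$, attempts its Cholesky factorization, and updates $w$.

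For $t\in\R^r$, the function $\psi_t:=\psi+\|T-t\|^2$ is convex. Let $G>0$ bound the norm of its gradient along $\cW$ whenever $w\ge0$, $e^\top w\le2\zeta$, and $\|t\|_\infty\le2\rho$. We set
\[
\Lambda:=3+\frac{N\zeta}{\min_iw_i^0}+\zeta G,\qquad E:=\sqrt N\log\frac\Lambda\eps,\qquad\Xi:=\frac{\rho^2}{E\eps}.
\]

\subsection{Descent steps and probes.}
The first subroutine is a regularized Newton or negative curvature step, of the kind used in \cite{HLY,OW,Ye}. For a positive $w\in\cW$, let $W:=\operatorname{diag}(w)$. On the subspace $W^{-1}\cW_0$, consider the forms
\[
g(d):=\eps^{-1}D\psi(w)[Wd]-e^\top d,\qquad H(d,d'):=\eps^{-1}D^2\psi[Wd,Wd']+3d^\top d'.
\]
A \emph{descent step} attempts to factorize $H$ and moves to $w^+:=w+Wd$, with $d$ chosen as follows.
\begin{itemize}
\item[(D1)] If $H$ is not positive definite, the first nonpositive pivot gives $d\ne0$ with $H(d,d)\le0$. Scale $d$ so that $\|d\|=1/6$ and $g(d)\le0$.
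\item[(D2)] Otherwise, solve $H(\bar d,\cdot)=-g$. If $\|\bar d\|>1/6$, take $d=\bar d/(6\|\bar d\|)$.
\item[(D3)] If $\|\bar d\|\le1/6$, take $d=\bar d$ and \emph{stop} with the output $w^+$ and $v:=\eps W^{-1}(e-3d)$.
\end{itemize}

\begin{lemma}\label{step}
The segment $[w,w^+]$ consists of positive points with $\Phi\le\Phi(w)$. If the step does not stop, then $\Phi(w^+)\le\Phi(w)-\eps/72$. If it stops, then $v$ is a dual slack at $w^+$, the pair $(w^+,v)$ satisfies \eqref{goal}, and
\begin{equation}\label{second}
D^2\psi[u,u]\ge-5\eps\sum_i(u_i/w_i^+)^2\qquad\text{for all }u\in\cW_0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha\in[0,1]$. Since $-\log(1+\tau)\le-\tau+\tau^2$ for $|\tau|\le1/2$, we have
\[
\Phi(w+\alpha Wd)-\Phi(w)\le\eps\big(g(\alpha d)+\tfrac12H(\alpha d,\alpha d)\big)-\tfrac\eps2\alpha^2\|d\|^2.
\]
The expression in parentheses is nonpositive in case (D1). In the other cases $\alpha d=\theta\bar d$ with $\theta\in[0,1]$, and it equals $(\theta^2/2-\theta)H(\bar d,\bar d)\le0$. This proves the first two assertions.

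In case (D3), the equation for $d$ reads $D\psi(w^+)[Wd']=\eps(e-3d)^\top d'$ for all $d'\in W^{-1}\cW_0$. Thus $v$ is a dual slack. It is positive, and
\[
\|w^+\circ v-\eps e\|=\eps\|2d+3d\circ d\|\le5\eps/12.
\]
Finally, \eqref{second} follows from $H\succ0$ and $w^+\le\frac76w$.
\end{proof}

The second subroutine is ordinary path following for the convex function $\psi_t$. We call it a \emph{probe} at $t$, and we write
\[
\Psi(w,t):=\Phi(w)+\|T(w)-t\|^2.
\]

\begin{lemma}\label{probe}
For $\|t\|_\infty\le2\rho$, a deterministic procedure computes in $O(E)$ iterations a positive point $\hat w(t)\in\cW$ with
\begin{equation}\label{pr}
\Psi(\hat w(t),t)\le\Psi(w,t)+2\eps\qquad\text{for all }w\in\cL.
\end{equation}
\end{lemma}
The proof is given in Appendix~\ref{appA}.

\subsection{Convergence analysis: the randomized method.}
For $r\ge1$, set
\[
\delta:=11\rho\,\Xi^{-2/(r+4)},\qquad\beta:=\delta^2+2\eps,\qquad M:=(7\rho/\delta)^r.
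\]
To each point $t$ of the lattice $(2\delta/\sqrt r)\mathbb Z^r$ we attach the closed cell $C_t:=\{u:\|u-t\|_\infty\le\delta/\sqrt r\}$. The cells cover $\R^r$, and $\|u-t\|\le\delta$ on $C_t$. Let $[u]$ denote a lattice point whose cell contains $u$, chosen by a fixed rule. Let $\mathcal G$ be the set of lattice points of norm at most $2\rho$. The \emph{successors} of $t\in\mathcal G$ are its $2r$ neighbors along the coordinate axes and the point $[T(\hat w(t))]$.

\begin{algorithm}\label{alg}
To \emph{descend} means to repeat descent steps. The algorithm terminates as soon as one of them stops. If $r=0$ or $\delta\ge\rho$, descend from whichever of $w^0$ and $\hat w(0)$ has the smaller value of $\Phi$. Otherwise, proceed as follows.
\begin{enumerate}
\item Draw $k:=\lceil\sqrt{rM}\rceil$ independent uniform points $u$ from the ball $\{\|u\|\le3\rho\}$, and probe $[u]$ whenever $[u]\in\mathcal G$. Let $\Theta$ be the least value of $\Phi$ among $w^0$ and the returned points. Call $t\in\mathcal G$ \emph{low} if $\Phi(\hat w(t))<\Theta$.
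\item Descend from a point attaining $\Theta$ until a point $w'$ with $\Phi(w')<\Theta-\beta$ is reached.
\item By graph search, compute the smallest set $\mathcal S$ that contains $[T(w')]$ and all low successors of its members.
\item Let $w''$ minimize $\Phi$ among $w'$ and the points $\hat w(t)$, $t\in\mathcal S$. Descend from $w''$.
\end{enumerate}
\end{algorithm}

The next two lemmas concern steps 1--4, so that $r\ge1$ and $\delta<\rho$.

\begin{lemma}\label{few}
The expected number of low points is at most $M/k$.
\end{lemma}
\begin{proof}
The cell of each $t\in\mathcal G$ lies in the sampling ball. The unit ball of $\R^r$ has volume at most $(2\pi\exp(1)/r)^{r/2}\le(4.2/\sqrt r)^r$. Hence a sample selects $t$ with probability at least $(2\delta/(12.6\rho))^r\ge1/M$.

Order $\mathcal G$ by increasing $\Phi(\hat w(t))$. This order does not depend on the samples. If the $j$th point is low, then none of the first $j$ points was selected, which has probability at most $\exp(-jk/M)$. The sum of these bounds over $j\ge1$ is at most $M/k$.
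\end{proof}

\begin{lemma}\label{trap}
All members of $\mathcal S$ are low, and every iterate $w$ of step 4 satisfies $\Phi(w)\ge\Phi(w'')-\beta$.
\end{lemma}
\begin{proof}
By \eqref{radii} and \eqref{pr},
\begin{equation}\label{vis}
w\in\cL,\ T(w)\in C_t\quad\Longrightarrow\quad t\in\mathcal G\ \text{ and }\ \Phi(\hat w(t))\le\Phi(w)+\beta.
\end{equation}
Call a positive $w\in\cW$ \emph{deep} if $\Phi(w)<\Theta-\beta$. Deep points belong to $\cL$, because $\Theta\le\Phi(w^0)$. By \eqref{vis}, if $w$ is deep, then every cell containing $T(w)$ has a low center. As $w'$ is deep, the first assertion follows.

The point $w''$ is deep as well, so $[T(w'')]$ is low. It equals $[T(w')]$ or is a successor of a member of $\mathcal S$. Hence $[T(w'')]\in\mathcal S$.

Join the iterates of step 4 by segments. By Lemma~\ref{step}, every point $w$ on this path is deep. The centers of the cells containing $T(w)$ form a product of sets of one or two consecutive lattice values, so they are connected by moves along the axes. Since all of them are low, either all or none of them belong to $\mathcal S$.

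The image of the path under $T$ therefore avoids the intersection of the closed sets $\bigcup_{t\in\mathcal S}C_t$ and $\bigcup_{t\notin\mathcal S}C_t$, which together cover $\R^r$. The image is connected and starts in the first set, so it stays there. For each iterate $w$, we can thus choose $t\in\mathcal S$ with $T(w)\in C_t$. The choice of $w''$ and \eqref{vis} give $\Phi(w'')\le\Phi(\hat w(t))\le\Phi(w)+\beta$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold and let $\eps\in(0,1]$. For every outcome of the samples, Algorithm~\ref{alg} terminates with an $\eps$-central point of \eqref{P} that satisfies \eqref{second}. The expected number of iterations is
\[
O\Big(E+E^{\frac4{r+4}}\big(\rho^2/\eps\big)^{\frac r{r+4}}\Big),
\]
where $\rho^2=\|A_I\|R^2$ and the hidden constant is absolute.
\end{theorem}
\begin{proof}
By Lemmas~\ref{red}(b) and~\ref{step}, any output has the stated properties. The claimed bound equals $O(E+E\,\Xi^{r/(r+4)})$, and for $r\ge1$ we have
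\begin{equation}\label{bal}
\delta^2/\eps=121\,E\,\Xi^{r/(r+4)}.
\end{equation}

If $r=0$, then \eqref{pr} gives $\Phi(\hat w(0))\le\inf_\cL\Phi+2\eps$, and at most $145$ descent steps follow. If $r\ge1$ and $\delta\ge\rho$, it gives $\Phi(\hat w(0))\le\inf_\cL\Phi+\beta$. Then at most $72\beta/\eps+1$ descent steps follow, and \eqref{bal} proves the bound.

In the remaining case, step 2 takes at most $72\beta/\eps+1$ iterations by Lemma~\ref{step}. By Lemma~\ref{trap}, so does step 4. Steps 1 and 3 use at most $k+1+(2r+1)|\mathcal S|$ probes. This number is always finite, and by Lemma~\ref{few} its expectation is at most $2+4\sqrt{rM}$. Since $7r^{1/r}\le11$,
\[
\sqrt{rM}\le(11\rho/\delta)^{r/2}=\Xi^{r/(r+4)}.
\]
Each probe costs $O(E)$ iterations. Together with \eqref{bal}, this completes the proof.
\end{proof}

\subsection{Convergence analysis: a deterministic method.}
Sampling can be replaced by the ``cut and flow'' scheme of \cite{BM}. With our descent step, its exponent is half of the one obtained there for the gradient norm.

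\begin{theorem}\label{det}
Let Assumption~\ref{ass} hold, let $r\ge1$, and let $\eps\in(0,1]$. An $\eps$-central point satisfying \eqref{second} can be computed deterministically in
\[
O\Big(r^2\log(2+\rho^2/\eps)\,\Big(E+E^{\frac2{r+1}}\big(\rho^2/\eps\big)^{\frac{r-1}{r+1}}\Big)\Big)
\]
iterations.
\end{theorem}
\begin{proof}
Set $J:=\max\{0,\lfloor\log_2\Xi^{1/(r+1)}\rfloor-1\}$, $\eta:=2^{1-J}\rho$, and $\beta':=r\eta^2/4+2\eps$. We maintain a point $w\in\cL$, a box $\mathcal B\subset\mathcal B_0:=[-\rho,\rho]^r$, and a set $\mathcal Z$ containing the boundary of $\mathcal B$ relative to $\mathcal B_0$, such that
\begin{equation}\label{inv}
T(w)\in\mathcal B\qquad\text{and}\qquad\Psi(\tilde w,u)>\Phi(w)\quad\text{for all }\tilde w\in\cL,\ u\in\mathcal Z.
\end{equation}
Initially, $w=w^0$, $\mathcal B=\mathcal B_0$, and $\mathcal Z=\emptyset$.

Two moves preserve \eqref{inv}. The first is a descent step. Points $\tilde w$ on its segment satisfy $\Psi(\tilde w,T(\tilde w))\le\Phi(w)$, so the image of the segment lies in $\mathcal B_0\setminus\mathcal Z$ and cannot leave $\mathcal B$. The second is to \emph{try} a point $t\in\mathcal B$, that is, to replace $w$ by $\hat w(t)$ if $\Psi(\hat w(t),t)\le\Phi(w)$. In that event $\hat w(t)\in\cL$, and $\Psi(\hat w(t),u)\le\Phi(w)$ for all $u$ between $t$ and $T(\hat w(t))$. Hence this segment cannot leave $\mathcal B$ either. After trying $t$, whatever the result, \eqref{pr} gives
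\begin{equation}\label{tried}
\Phi(w)\le\Psi(\tilde w,t)+2\eps\qquad\text{for all }\tilde w\in\cL.
\end{equation}

In each round, we bisect $\mathcal B$ perpendicularly to a longest side and try all points of $-\rho e+\eta\mathbb Z^r$ on the cut. We then descend until $\Phi$ has dropped by more than $\beta'$, add the cut to $\mathcal Z$, and keep a half that contains $T(w)$. To verify \eqref{inv}, take $u$ on the cut and round its coordinates randomly to adjacent lattice values without bias. The result $t$ lies on the cut, and $\E\|T(\tilde w)-t\|^2\le\|T(\tilde w)-u\|^2+r\eta^2/4$. So \eqref{tried} gives $\Phi(w)\le\Psi(\tilde w,u)+\beta'$ before the descent, and \eqref{inv} holds after it.

After $rJ$ rounds, $\mathcal B$ is a cube of side $\eta$. We try its center and descend. By \eqref{inv} and \eqref{tried}, this descent can lower $\Phi$ by at most $\beta'$, so it stops.

In total, there are at most $1+rJ\,2^{(J+1)(r-1)}$ probes and $(rJ+1)(72\beta'/\eps+1)$ descent steps. If $J\ge1$, then $2^{J+1}\le\Xi^{1/(r+1)}$. In all cases $2^{J+2}>\Xi^{1/(r+1)}$, whence $\eta^2/\eps\le64E\,\Xi^{(r-1)/(r+1)}$. The bound follows.
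\end{proof}

\subsection{Consequences.}
If a residual of order $\eps$ is allowed, as in \cite{CSZ}, bounded problems require no further assumption.

\begin{corollary}\label{compact}
Let $X$ and all $Y(x)$, $x\in X$, be non-empty and bounded. Then $\tilde O(\eps^{-r/(r+4)})$ expected iterations suffice to compute $(z,\lambda,s)$ that satisfies \eqref{lina}--\eqref{linc} and
\[
z,s\ge0,\qquad z\circ s\le\tfrac32\eps e,\qquad\|A_Ix+B_Iy-b_I\|\le\tfrac32(m+1)\|B_Ie\|\,\eps.
\]
\end{corollary}
The proof, given in Appendix~\ref{appB}, applies Theorem~\ref{main} to a modified problem that does not depend on $\eps$.

We next consider limit points. A stationary point is \emph{inner non-degenerate} \cite{CSZ} if linear independence, strict complementarity, and the second order sufficient condition hold for the inner problem. Near $\bar x$, the inner KKT point then has a constant active set and is affine in $x$. The stationary point is also \emph{outer non-degenerate} if linear independence and strict complementarity hold for the outer problem and $D^2\varphi(\bar x)$ is non-singular on
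\[
\mathcal T:=\{\xi\in\ker A_O:\ \xi_i=0\text{ whenever }\bar x_i=0\}.
\]
Such a point may be a local maximizer of $\varphi$. Our methods avoid this outcome.

\begin{corollary}
As $\eps\to0$, the outputs of Theorems~\ref{main} and~\ref{det}, with $\lambda_O$ of least norm, remain bounded. Every cluster point is stationary. If it is inner and outer non-degenerate, then its component $\bar x$ is a strict local minimizer of $\varphi$ on $X$.
\end{corollary}
\begin{proof}
The outputs $w\in\cL$ are bounded. So are the dual slacks, since $v>0$ and
\[
v^\top w^0=v^\top w+D\psi(w)[w^0-w]\le\tfrac32N\eps+D\psi(w)[w^0-w].
\]
Hence $\lambda$ is bounded, and cluster points are stationary.

Under non-degeneracy, let $s_I(x)$ be the inner multiplier near $\bar x$. Lemma~\ref{red}(a) gives $\varphi(x)=\psi(x,s_I(x))$ for $x\in X$ near $\bar x$. For $\xi\in\mathcal T$, the vector $u=(\xi,Ds_I(\bar x)\xi)\in\cW_0$ vanishes wherever $(\bar x,\bar s_I)$ does. Passing to the limit in \eqref{second} yields $D^2\varphi(\bar x)[\xi,\xi]=D^2\psi[u,u]\ge0$. This form is non-singular on $\mathcal T$, hence positive definite there. With strict complementarity, this is the second order sufficient condition.
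\end{proof}

Finally, we state the result for general quadratic programs, in the relative accuracy measure of \cite{Ye}.

\begin{corollary}
Let $\psi$ be a non-constant quadratic function with $r$ negative eigenvalues on an affine set $\cW\subset\R^N$. Suppose that $\mathcal F:=\{w\in\cW:w\ge0\}$ is a polytope, scaled so that its analytic center is $e$, and let $\theta\in(0,1]$. A point $w\in\mathcal F$ and a dual slack $v\ge0$ with $w^\top v\le\theta(\max_{\mathcal F}\psi-\min_{\mathcal F}\psi)$ can be computed in an expected number of iterations of order
\[
\big(\sqrt N\log(2N/\theta)\big)^{\frac4{r+4}}\big(N^3/\theta\big)^{\frac r{r+4}}.
\]
\end{corollary}
\begin{proof}
Since $e\perp\cW_0$, we have $e^\top w=N$ and $\|w-e\|\le N$ on $\mathcal F$. Scale $\psi$ so that $\|D\psi(e)\|+\|D^2\psi\|=1$ on $\cW_0$, and let $\Delta$ be the difference of its extreme values on $\mathcal F$. For unit vectors $u\in\cW_0$, the points $e\pm u$ lie in $\mathcal F$. First and second differences give $\|D\psi(e)\|\le\Delta/2$ and $\|D^2\psi\|\le2\Delta$, so $\Delta\ge2/5$.

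Choose $T$ with $\|T(w)\|^2=\frac12(w-e)^\top H_-(w-e)$, where $H_-\succeq0$ is the negative part of $D^2\psi$. Then \eqref{radii} holds with $\zeta=\rho=N$, and $G=O(N^{3/2})$. The proof of Theorem~\ref{main} with $\eps=\theta/(5N)$ gives the iteration bound and $w^\top v\le0.3\,\theta\le\theta\Delta$.
\end{proof}

\section{On the optimality of the exponent.}\label{sec:low}
We now isolate what Algorithm~\ref{alg} uses of its subroutines. A \emph{landscape} is a compact metric space $\cL$ with a starting point $w^0$, continuous maps $\Phi:\cL\to\R$ and $T:\cL\to\R^r$ with $\|T\|\le\rho$, and two oracles.
\begin{itemize}
\item A probe at $t\in\R^r$ returns a point of $\cL$ that satisfies \eqref{pr}.
\item A descent call at $w$ either stops, or returns $w^+$ with $\Phi(w^+)\le\Phi(w)-\eps/72$ that is joined to $w$ by a path on which $\Phi\le\Phi(w)$.
\end{itemize}
A method sees the values of $T$ and $\Phi$ at $w^0$ and at all returned points, and may make descent calls at these points. It succeeds when a descent call stops. With $E:=1$, the proof of Theorem~\ref{main} shows that $O(1+(\rho^2/\eps)^{r/(r+4)})$ calls suffice in expectation.

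The proof of the converse hides a random path, as do the local search lower bounds of \cite{Aar,Ald,Zh}. Resampling the tail of the path is Aaronson's idea, and we charge each call to one of the two paths in the spirit of \cite{BCR}.

\begin{theorem}\label{lower}
Fix $r\ge2$ and let $\kappa:=\rho^2/\eps$ be sufficiently large. A randomized method that succeeds on every landscape within $q$ calls with probability at least $1/2$ has
\[
q=\Omega\big(\kappa^{r/(r+4)}/\log^3\kappa\big).
\]
\end{theorem}
\begin{proof}
Hidden constants may depend on $r$. Let $K$ be the largest integer with $rK^2L\le\kappa$, where $L:=\lfloor K^{r/2}\rfloor$. Then $L$ is of order $\kappa^{r/(r+4)}$. Scaling $T$ by a constant and $\Phi$ by its square, we may assume that $\eps=1/L$ and $\rho^2\ge rK^2$. It suffices to treat a deterministic method on a random landscape.

\emph{The landscape.} Let $\xi_1,\xi_2,\dots\in\R^r$ have independent standard Cauchy coordinates, reduced modulo $2K$ to $[-K,K)$. Put $Z_i:=\xi_1+\dots+\xi_i$ and $Z_0:=0$. Interpolate linearly, and replace each coordinate by its distance to $2K\mathbb Z$. This gives a curve $\chi$ in $[0,K]^r$, whose $i$th \emph{piece} is $\chi([i-1,i])$. Let
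\[
\cL:=\big([0,K]^r\times\{0\}\big)\cup\{(\chi(\tau),-\tau/L):0\le\tau\le L\}.
\]
Let $T$ and $\Phi$ be the two projections, and let $w^0:=(0,0)$. We call $-L\Phi(w)$ the \emph{time} of $w$. A descent call at time $\tau$ returns the curve point of time $\tau+1$ if $\tau\le L-1$, and stops otherwise. A probe at $t$ returns the earliest minimizer of $\Psi(\cdot,t)$.

Since $-1\le\Phi\le0$, the image under $T$ of this minimizer is within distance $1$ of the projection of $t$ onto $[0,K]^r$. It therefore lies in $D_a:=a+[-2,2]^r$, where $a\in\{0,\dots,K\}^r$ is a nearest integer point to that projection.

\emph{Hitting probabilities.} Let $p_i$ be the supremum, over $a$ and over all starting points of the walk, of the probability that piece $i$ meets $D_a$. For $i\ge2$, the coordinates of $Z_{i-1}-Z_0$ modulo $2K$ are wrapped Cauchy variables of scale $i-1$. By unimodality, their densities are at most $1/(\pi(i-1))+1/(2K)$. Given $\xi_i$, the positions $Z_{i-1}$ modulo $2K$ from which piece $i$ meets $D_a$ have volume $O(1+\|\xi_i\|)$. Moreover, $\E\|\xi_i\|=O(\log K)$. Hence $p_i=O((i^{-r}+K^{-r})\log K)$. As $r\ge2$ and $L^2\le K^r$,
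\[
\Sigma:=\sum_{i=1}^{2L}i\,p_i=O(\log^2K).
\]
Let $h_a(u)$ be the probability that one of the first $L$ pieces of a walk started at $u$ meets $D_a$, and set $V_a:=\sum_{j=0}^{L-1}h_a(Z_j)$. For every starting point, $\E V_a\le\sum_{j=0}^{L-1}\sum_{i=1}^Lp_{j+i}\le\Sigma$. Expanding $V_a^l$ over ordered indices and using the Markov property gives $\E V_a^l\le l!\,\Sigma^l$ (Khas'minskii's argument). Thus $\E\exp(V_a/(2\Sigma))\le2$, and Jensen's inequality yields
\begin{equation}\label{maxV}
\E\max_aV_a\le2\Sigma\log\big(2(K+1)^r\big)=O(\log^3K).
\end{equation}

\emph{The coupling.} Let $J$ be uniform on $\{0,\dots,L-1\}$ and independent of the walk. Let $\chi'$ use the same first $J$ increments and fresh ones afterwards. Run the method on both landscapes. Call a query \emph{critical} if it is the first at which one of the runs receives a point of time greater than $J$. All earlier answers agree, so both runs make the same critical query. Success on $\chi$ requires a point of time greater than $L-1$, and hence a critical query among the first $q$.

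Condition on the first walk and fix a query of the run on $\chi$. If it is a descent call at time $\tau$, it can be critical only if $J=\lceil\tau\rceil$. This has probability at most $1/L$.

If it is a probe with cube $D_a$, let $\ell$ and $\ell'$ be the last indices, up to $L$, of pieces of $\chi$ and $\chi'$ that meet $D_a$, or $0$ if there are none. A critical probe has $\max\{\ell,\ell'\}>J$. The two walks are exchangeable, so at the cost of a factor $2$ in the total probability we need only count critical probes with $\ell'\ge\ell$ and $\ell'>J$. The conditional probability of these two inequalities is at most
\[
\frac1L\Big(\sum_{j=0}^{\ell-1}\ \sum_{i=\ell-j}^Lp_i+\sum_{j=\ell}^{L-1}h_a(Z_j)\Big)\le\frac{\Sigma+V_a}L.
\]
Summing over the queries and using \eqref{maxV}, we find that the success probability is $O(q\log^3K/L)$.
\end{proof}

\section{Conclusions.}\label{sec:con}
For bounded quadratic minmax problems with coupled constraints, approximate stationary points can be computed without non-degeneracy and without a good starting point. The iteration bound has exponent $r/(r+4)<1$ at every coupling rank, and it reduces to the bound of convex path following when the coupling vanishes.

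Theorem~\ref{lower} concerns the oracle model only. It does not exclude a faster algorithm that uses the quadratic structure in another way. Our exponent also tends to $1$ as $r$ grows, and we do not know whether a bound $\operatorname{poly}(N)\,\eps^{-c}$ with a fixed $c<1$ holds for all ranks. We have not tested the method numerically.

\appendix
\section{Proof of Lemma \ref{probe}}\label{appA}
We use the standard two-phase barrier method. On $\{w\in\cW:w>0,\ e^\top w<2\zeta\}$, let
\[
b(w):=-\sum_i\log w_i-\log(2\zeta-e^\top w).
\]
If $D^2b(w)[u,u]\le1$, then $|Db(w)[u]|\le\sqrt{N+1}$ and $\|u\|\le2\zeta$. For a convex quadratic $h$, the function $F=h+b$ is self-concordant, with Newton decrement
\[
\nu(F):=\max\{DF(w)[u]:u\in\cW_0,\ D^2F(w)[u,u]\le1\}.
\]
By \cite[Theorems 4.1.13 and 4.1.14]{Nes}, if $\nu<1$, then $F(w)-\min F\le-\nu-\log(1-\nu)$. In addition, the Newton iterate lies in the domain and has decrement at most $\nu^2/(1-\nu)^2$.

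Suppose that $\nu(\tau h+b)\le1/8$, and let $\tau'=(1+\theta)\tau$ with $|\theta|\le1/(10\sqrt{N+1})$. If $\theta\ge0$ or $h$ is linear, the Hessian does not decrease. The identity $\tau'h+b=(1+\theta)(\tau h+b)-\theta b$ then gives $\nu(\tau'h+b)\le1.1/8+0.1<1/4$. One Newton step restores the bound $1/8$.

In the first phase, take the linear function $h=-Db(w^0)[\cdot]$, whose gradient has norm at most $2\sqrt N/\min_iw_i^0$. The decrement vanishes for $w=w^0$ and $\tau=1$. Decrease $\tau$ until $2\zeta\tau\|\nabla h\|\le1/16$. Then $\nu(b)\le3/16$.

In the second phase, take $h=\psi_t$ and $\tau=\min\{1/\eps,1/(32\zeta G)\}$. The decrement is at most $1/4$. Perform one Newton step, then increase $\tau$ to $1/\eps$.

Both phases take $O(E)$ iterations. The final point $\hat w(t)$ minimizes $\psi_t+\eps b$ to within $\eps$. For $w\in\cL$, \eqref{radii} therefore gives
\[
\Psi(\hat w(t),t)-\Psi(w,t)\le\eps+\eps\log\frac{2\zeta-e^\top\hat w(t)}{2\zeta-e^\top w}\le\eps(1+\log2)\le2\eps.
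\]

\section{Proof of Corollary \ref{compact}}\label{appB}
We modify the problem in three steps, none of which increases $r$.

First, delete the components of $x$ that vanish on all of $X$. Afterwards, $X$ contains a positive point. By strict complementarity in linear programming, some vector $A_O^\top\nu_O$ is positive on the deleted components and zero on the others. Adding a large multiple of $\nu_O$ to the computed $\lambda_O$ restores \eqref{lina} with $s_O\ge0$ on the deleted components.

Second, delete inner equations until $B_I$ has full row rank, and give them zero multipliers. For $x\in X$ they are implied by the remaining equations, because $Y(x)\ne\emptyset$.

Third, add an inner variable $y_0\ge0$, replace $f$ by $f-\sigma y_0$, and replace \eqref{lind} by
\[
A_Ix+B_I(y-y_0e)=b_I.
\]
For $y\in Y(x)$, the point $(y+e,1)$ is feasible and positive. The growth condition follows as in Lemma~\ref{suff}(a). With $x$, $\nu$, and $s_I$ from the first paragraph of that proof, the point $(x,s_I,\sigma-e^\top B_I^\top\nu)$ belongs to the new set $\cW$ and is positive for large $\sigma$. Hence Assumption~\ref{ass} holds.

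For $x\in X$, a maximizer $y^*$ of the original inner problem also maximizes $\nabla_yf(x,y^*)^\top y$ over $Y(x)$. A basic optimal dual solution $\lambda^*$ of this linear program is an inner multiplier. These multipliers are bounded uniformly in $x$, since the gradients are bounded and $B_I$ has finitely many bases. Choose $\sigma$ so that also $\sigma\ge1+|e^\top B_I^\top\lambda^*|$ for all $x\in X$.

Now let Theorem~\ref{main} return an $\eps$-central point of the modified problem, with slack $s_0$ for $y_0$. The inner Lagrangian with multiplier $\lambda^*$ is at most $\varphi(x)$ on $y\ge0$. Thus $f(x,y)+y_0e^\top B_I^\top\lambda^*\le\varphi(x)$, and so
\[
f(x,y)-\sigma y_0\le\varphi(x)-y_0.
\]
Lemma~\ref{red}(a) for the modified problem, applied to $(y^*,0)$ and to $(y,y_0)$, gives
\[
\varphi(x)\le\psi(w)=f(x,y)-\sigma y_0+s_I^\top y+s_0y_0.
\]
Together, these inequalities imply $y_0\le s_I^\top y+s_0y_0\le\frac32(m+1)\eps$. Since $A_Ix+B_Iy-b_I=y_0B_Ie$, the corollary follows.

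\end{document}
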